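# WHEN IS EXCESS MASS ESTIMATION MAXIMUM LIKELIHOOD? LATTICES, MATROIDS AND GAP MODELS

Claude

*Autonomous unpublished manuscript*

Under an order restriction the silhouette, which is built from sets of maximal excess mass, is the ML-density estimator. We ask in which other models the two principles agree. Since total excess mass is the least squares criterion, this is also the question of when least squares is maximum likelihood. On a finite sample space we answer it completely for two kinds of models. Under a restriction on the level sets, agreement holds for every sample iff each edge of the polytope of admissible sets joins nested sets or sets of equal measure. Among closed convex models containing a positive density, it holds exactly for single densities, two-step models, order restrictions and one further, curved family, defined by logarithmic gaps at prescribed level sets. On an arbitrary probability space we compare the population criteria. There, a closed convex model containing the uniform density yields agreement iff it is a two-step model or an order restriction.

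*Key words and phrases.* Excess mass, Grenander estimator, least squares, level sets, matroids, nonparametric maximum likelihood, order restrictions, silhouette.

**1. Introduction.** This paper concerns the converse of a theorem of Polonik (1998). Let $\nu$ be a dominating measure on a sample space $\mathscr X$. For a class of sets $\mathscr C$, let $\mathscr F_{\mathscr C}$ consist of the densities $g$ whose level sets $\Gamma_g(\lambda)=\{g\ge\lambda\}$ all belong to $\mathscr C$. Such a model is a *shape restriction*. It is an *order restriction* if $\mathscr C$ is a σ-lattice, that is, contains $\varnothing$ and $\mathscr X$ and is stable under countable unions and intersections.

The *silhouette* [Müller and Sawitzki (1991), Polonik (1995)] selects for each $\lambda$ a set in $\mathscr C$ maximizing the excess mass $F_n(C)-\lambda\nu(C)$, where $F_n$ is the empirical measure, and integrates the indicators of these sets over $\lambda$. Polonik (1998, Theorem 2.3) showed that under an order restriction it is a maximum likelihood estimator (MLE) whenever one exists. Is an order needed for this?

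Order restrictions are defined through level sets, and they are convex. We retain one of these properties at a time. To apply the excess mass principle to an arbitrary model, add up the excess masses of the level sets of a candidate $g$:

$$\int_0^\infty (F_n-\lambda\nu)(\Gamma_g(\lambda))\,d\lambda=\int g\,dF_n-\frac12\int g^2\,d\nu. \tag{1.1}$$

This is the least squares criterion. We call a model *concordant* if it and the likelihood always have a common maximizer. For shape restrictions this turns out to be equivalent to the silhouette being an MLE.

Concordant models without an order exist on both sides. On a finite space we characterize the concordant shape restrictions by the edges of a polytope. They include those given by matroids. Our main result, Theorem 3.2, classifies the concordant closed convex models on a finite space, provided they contain a positive density. It brings out a family which appears to be new: for a prescribed level set, one may demand that the geometric mean of $|g/\lambda-1|$ be at least $c$ at some level $\lambda$ cutting out this set. On an arbitrary probability space, and for the population criteria, we show that the presence of the uniform density forces a concordant closed convex model to be an order restriction, apart from one-dimensional exceptions.

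The direct statement is classical; see Robertson (1967) and Barlow, Bartholomew, Bremner and Brunk (1972, Theorem 1.10). Jordan, Mühlemann and Ziegel (2020) prove a very general version level by level, using the mixture representations of Ehm, Gneiting, Jordan and Krüger (2016). They also show that it fails for unimodal regression. For convex densities, least squares and maximum likelihood are known to differ [Groeneboom, Jongbloed and Wellner (2001)].

The converses known to us have other hypotheses. Dykstra (1970) characterizes isotonic projections by operator axioms. Milgrom and Shannon (1994) and Baldwin and Klemperer (2019) link monotone maximizers to lattices and to edge directions, respectively, and Theorem 2.3 is in their spirit. Schoot Uiterkamp (2025) characterizes submodular base polyhedra by the simultaneous optimization of an infinite family of criteria. Here only two criteria are compared, and in the new family their agreement does not hold level by level.

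Section 2 treats shape restrictions and Section 3 convex models. Examples follow in Section 4 and remarks in Section 5. The proofs are collected in Section 6.

**2. The silhouette and concordant models.** Throughout, $\nu(\mathscr X)=1$, and sets and functions are identified up to null sets. If $\mathscr X$ is finite, all its points have positive measure. Unspecified integrals, as well as $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$, refer to $\nu$. All models, including $\mathscr F_{\mathscr C}$, are subsets of the set $\mathscr D$ of square integrable densities. For a bounded density $p$ put

$$H_{p,\lambda}(C)=\int_C(p-\lambda),\qquad L_p(g)=\int_{\{p>0\}} p\log g,$$

$$T_p(g)=\int_0^\infty H_{p,\lambda}(\Gamma_g(\lambda))\,d\lambda=\langle p,g\rangle-\tfrac12\|g\|^2 .$$

DEFINITION 2.1. A model $\mathscr F$ is *concordant* if for every bounded density $p$ some member of $\mathscr F$ maximizes both $T_p$ and $L_p$ over $\mathscr F$.

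For a closed model on a finite space, this is the same as agreement for every sample. Indeed, any $p$ is a limit of empirical densities with the same support, and limits of common maximizers are then common maximizers. On an infinite space the definition says that the two methods have a common target under every bounded true density.

A *λ-cluster* is a maximizer of $H_{p,\lambda}$ over $\mathscr C$. A *version of the silhouette* is a function $\int_0^\infty \mathbf 1_{C_\lambda}\,d\lambda$, where $(C_\lambda)$ is a jointly measurable family of λ-clusters. We assume:

(A1) *$\mathscr C$ contains $\varnothing$ and $\mathscr X$ and is closed under limits of monotone sequences.*

THEOREM 2.2. *Under* (A1) *the following are equivalent:*

(i) *$\mathscr F_{\mathscr C}$ is concordant;*

(ii) *for every bounded density $p$ there is $g\in\mathscr F_{\mathscr C}$ such that $\Gamma_g(\lambda)$ is a λ-cluster for all $\lambda>0$;*

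(iii) *for every bounded density $p$ some version of the silhouette lies in $\mathscr F_{\mathscr C}$ and maximizes $L_p$ there.*

THEOREM 2.3. *Let $\mathscr X$ be finite and assume* (A1). *Then $\mathscr F_{\mathscr C}$ is concordant iff, for every edge $[\mathbf 1_C,\mathbf 1_D]$ of the polytope $\operatorname{conv}\{\mathbf 1_C: C\in\mathscr C\}$, the sets $C$ and $D$ are nested or have equal measure. If distinct members of $\mathscr C$ have distinct measures, this holds iff $\mathscr C$ is a lattice.*

**3. Convex models and gaps.** We now replace the level set structure by the following assumption:

(A2) *$\mathscr F$ is convex, closed in $L_2(\nu)$, and contains a density bounded away from zero.*

Call $\mathscr F$ a *two-step model* if there is a set $A$ such that all members are constant on $A$ and on $A^c$.

DEFINITION 3.1. For $0<\nu(A)<1$, the *gap* of $g$ at $A$ is

$$\gamma_A(g)=\sup\Big\{\exp\int\log\Big|\frac g\lambda-1\Big| :\ \lambda>0,\ g\ge\lambda\text{ on }A,\ g\le\lambda\text{ on }A^c\Big\}.$$

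Here $\sup\varnothing=0$, and we set $\gamma_A(g)=\infty$ if $g$ vanishes on $A^c$. A *gap model* is a set

$$\{g\in\mathscr F_{\mathscr C}:\ \gamma_{A_j}(g)\ge c_j,\ j=1,\dots,k\}, \tag{3.1}$$

where $\mathscr C$ is a σ-lattice, $\varnothing\ne A_1\subsetneq\dots\subsetneq A_k\ne\mathscr X$ belong to $\mathscr C$, and $0<c_j<\infty$. Order restrictions are the case $k=0$.

THEOREM 3.2. *Let $\mathscr X$ be finite and assume* (A2). *Then $\mathscr F$ is concordant iff it is a single density, a two-step model or a gap model.*

THEOREM 3.3. *Let $(\mathscr X,\nu)$ be any probability space, and let $\mathscr F$ be convex, closed in $L_2(\nu)$ and contain the uniform density $1$. Then $\mathscr F$ is concordant iff it is a two-step model or an order restriction.*

Both theorems rest on a property of the normal cones

$$N(g)=\Big\{v\in L_2:\ \int v=0,\ \langle v,h-g\rangle\le0\text{ for all }h\in\mathscr F\Big\}.$$

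Let $\pi$ be the $L_2$-projection onto $\mathscr F$, so that $\pi p$ is the unique maximizer of $T_p$. Put $\tau(x)=x/(1+x)$. For $g\in\mathscr D$ write $y=\tau(g)$ and $\bar y=\int y$, and define

$$B_gv=y\,\big(v-\langle y,v\rangle/\bar y\big).$$

This operator is self-adjoint and annihilates constants. Since $\langle B_gv,v\rangle=\min_b\int y(v-b)^2$, its spectrum lies in $[0,1]$.

LEMMA 3.4. *Let $\mathscr F$ be concordant and satisfy* (A2). *If $p\in\mathscr D$ and $g=\pi p$, then $\psi(B_g)(p-g)\in N(g)$ for every continuous $\psi\ge0$ on $[0,1]$.*

This is a nonlinear relative of Kruskal's (1968) invariant subspace criterion for the equality of ordinary and generalized least squares. Gaps enter because their gradients are eigenvectors of $B_g$.

**4. Examples.**

4.1. *Shape restrictions.* Let $\nu$ be uniform on $m$ points.

*Matroids.* Let $\mathscr C$ consist of $\mathscr X$ and the independent sets of a matroid. The first $j$ points chosen by the greedy algorithm have maximal mass among the independent sets of size $j$ [Gale (1968)]. Hence clusters at all levels can be taken from one chain, and Theorem 2.2(ii) holds. An instance is the model of densities exceeding their minimum at no more than $k$ points. For $1\le k\le m-2$ it is not an order restriction.

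*Unimodality.* The class of intervals in $\{1,\dots,m\}$ gives a concordant model iff $m\le3$. For $m\ge4$, the sets $\{1\}$ and $\{3,4\}$ span an edge. For $m=3$, the only nonnested pairs of unequal size are complementary. They share their midpoint with $\varnothing,\mathscr X$ and so span no edge.

4.2. *Convex models.*

*Three cells.* Take equal weights and the model $\gamma_{\{1\}}(g)\ge12^{-1/3}$. For the counts $(3,8,5)$, both methods estimate the cell probabilities by $(9,4,3)/16$. In units of counts, the optimal level in Definition 3.1 is $6$, and the inner normal at $g$ is $e=g/(g-6)=(3,-2,-1)$. The two optimality conditions read

$$p-g=-2e,\qquad p/g=(4-e)/3 .$$

If the weight $\lambda$ is inserted in (1.1), the gradient becomes $g(p-g)=(-54,16,6)$. This is not in the span of $1$ and $e$, so $g$ is not optimal for that third criterion.

*The Grenander estimator with a gap.* On $(0,1]$ with Lebesgue measure, consider the left-continuous nonincreasing $g\in\mathscr D$ with $\gamma_{(0,a]}(g)\ge c$, where $0<a<1$. For every sample, some member maximizes both (1.1) and the likelihood. To see this, cut $(0,1]$ at $a$ and at the observations into left-open cells. Averaging $g$ over the cells does not decrease its values at the observations. By Jensen's inequality it does not decrease the gap or increase $\|g\|$. Both problems thus reduce to a finite gap model.

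*Convex densities.* The convex nonincreasing densities in $L_2(0,1)$ form a closed convex model containing $1$. It is neither two-step nor an order restriction. The discrepancy between the two methods there is therefore an instance of Theorem 3.3.

**5. Summary and final remarks.**

SUMMARY. An order is not necessary for excess mass estimation to be maximum likelihood. On finite spaces, the other shape restrictions with this property owe it to sets of equal measure. Under (A2), the other convex models with it are degenerate or arise by imposing gaps.

FINAL REMARKS. (a) Theorem 3.2 lists the models satisfying (A2) whose logarithmic Voronoi cells [Alexandr and Heaton (2021)] agree with their $L_2(\nu)$-Voronoi cells inside the open simplex.

(b) On infinite spaces our necessary conditions concern the population criteria, and $\nu$ must be finite. We have not classified the convex models on such spaces which omit the uniform density.

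**6. Proofs.** We use the following facts [Brunk (1965)]. For a σ-lattice $\mathscr L$, the $L_2$-functions with all level sets in $\mathscr L$ form a closed convex cone. The projection $g$ of $q\in L_2$ onto this cone satisfies

$$\mathbf E(q\mid g)=g,\qquad \int_C(q-g)\le0\quad(C\in\mathscr L), \tag{6.1}$$

where $\mathbf E$ refers to $\nu$. For $q=p$ this gives $H_{p,\lambda}(C)\le\int(g-\lambda)_+=H_{p,\lambda}(\Gamma_g(\lambda))$. Thus σ-lattices satisfy Theorem 2.2(ii). The letter $M$ denotes varying constants.

PROOF OF THEOREM 2.2. (ii) ⇒ (iii): The function $g$ is a version of the silhouette. For $c>0$ and $h\in\mathscr F_{\mathscr C}$,

$$\int_0^\infty H_{p,\lambda}(\Gamma_h(\lambda))\frac{d\lambda}{\lambda+c}=\int(p+c)\log(1+h/c)-1 .$$

So $g$ maximizes $\int(p+c)\log(h+c)$, which tends to $L_p(h)$ as $c\downarrow0$.

(iii) ⇒ (i): If $g=\int\mathbf 1_{C_\lambda}d\lambda$, then $\int\lambda\mathbf 1_{C_\lambda}d\lambda\ge g^2/2$ pointwise. Hence $T_p(g)\ge\int H_{p,\lambda}(C_\lambda)\,d\lambda\ge T_p(h)$ for all $h\in\mathscr F_{\mathscr C}$.

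(i) ⇒ (ii): Let $K$ consist of all $L_2$-functions whose level sets, at all real levels, lie in $\mathscr C$. By (A1), the level sets of any $k\in K$ generate a σ-lattice within $\mathscr C$. Projecting onto its cone and using (6.1) gives two facts. First, every nearest point $g$ of $q$ in $K$ satisfies $\mathbf E(q\mid g)=g$. Second, the maximizers of $T_p$ over $\mathscr F_{\mathscr C}$ are the nearest points of $p$ in $K$. Since $K$ is invariant under increasing affine maps, every bounded $q$ has a nearest point, and this obeys the same bounds as $q$.

If $p$ is also bounded away from zero, *every* nearest point $g$ maximizes $L_p$. Indeed, for $0<\theta<1$ it is the unique nearest point of $\theta p+(1-\theta)g$. It therefore maximizes the corresponding likelihood, and we may let $\theta\uparrow1$.

Now fix a bounded density $p$, a nearest point $g$, a set $C\in\mathscr C$ and $R>0$. Put $d=2\cdot\mathbf 1_C-1$ and $p_t=p+td$ for $0\le t\le R$. Choose nearest points $g_t$ of $p_t$, with $g_0=g$. For $c>R$, the preceding paragraph and normalization show that $g_t+c$ maximizes $\int(p_t+c)\log k-\int k$ over positive $k\in K$. Compare it with $g_s+c$, and use $\mathbf E(p_t\mid g_t)=g_t$ at both $t$ and $s$. For $\phi(x)=(x+c)\log(x+c)$ this yields

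$$\int\phi(g_t)\ge\int\phi(g_s)+(t-s)\langle d,\phi'(g_s)\rangle .$$

So $t\mapsto\int\phi(g_t)$ is convex with the indicated subgradients, and

$$\int\phi(g_R)-\int\phi(g)=\int_0^R\langle d,\phi'(g_t)\rangle\,dt. \tag{6.2}$$

This identity is linear in $\phi$ and also holds for affine $\phi$. The functions $\phi''(x)=1/(x+c)$, $c>R$, span a dense subspace of $C[-R,R+\|p\|_\infty]$, by differentiation in $c$ and the Stone–Weierstrass theorem. Hence (6.2) holds for all $\phi\in C^2$.

Approximate $(x-\lambda)_+$ uniformly by such functions with $0\le\phi'\le1$. Then $\langle d,\phi'(g_t)\rangle\le\nu(C)$, so

$$H_{p,\lambda}(\Gamma_g(\lambda))=\int(g-\lambda)_+\ge\int(g_R-\lambda)_+-R\nu(C)\ge H_{p,\lambda}(C)+\int_C(g_R-p_R).$$

Since $Rd\in K$, we have $\|g_R-p_R\|\le\|p\|$ and $\|g_R-Rd\|\le2\|p\|$. Thus $C$ differs from $\{g_R>0\}$ by a set of measure at most $4\|p\|^2/R^2$. The integral of $g_R-p_R$ over $\{g_R>0\}$ vanishes. The last term of the display is therefore at most $2\|p\|^2/R$ in absolute value. Let $R\to\infty$. □

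PROOF OF THEOREM 2.3. Assume concordance, and let $C,D$ span an edge with $\nu(C)>\nu(D)$. Choose $w$ such that $C'\mapsto\int_{C'}w$ is maximal on $\mathscr C$ exactly at $C$ and $D$. For large $c$ put $p=(w+c)/Z$, where $Z=\int(w+c)$. Then $C$ is the only cluster at levels just below $c/Z$, and $D$ is the only one just above. Theorem 2.2(ii) gives $D\subset C$.

Conversely, assume the edge condition. No indicator is a proper convex combination of two others. Hence, for $p$ outside finitely many hyperplanes through the origin, the points $(\nu(C),\int_Cp)$, $C\in\mathscr C$, are distinct, and no three lie on a nonvertical line. Each level then has one or two clusters. Two clusters at the same level have different measures and span an edge, so they are nested.

The largest clusters thus decrease with $\lambda$ and are the level sets of a function $g$. Their measure is, for almost every $\lambda$, minus the derivative of $\max_CH_{p,\lambda}(C)$, so $\int g=1$. We obtain

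$$\max_{g\in\mathscr F_{\mathscr C}}T_p(g)=\int_0^\infty\max_{C\in\mathscr C}H_{p,\lambda}(C)\,d\lambda .$$

As $\mathscr F_{\mathscr C}$ is compact, this extends to all $p$ by continuity. It implies Theorem 2.2(ii) for almost all $\lambda$, and by left-continuity for all $\lambda>0$.

Finally, suppose that the measures are distinct, so that all edges join nested sets. Given $C,D\in\mathscr C$, the members contained in $C\cup D$ span a face. Its vertex of largest measure is reached from any other vertex by a path of edges along which $\nu$ increases. It therefore contains $C$ and $D$, and equals $C\cup D$. Intersections are treated dually. □

PROOF OF LEMMA 3.4. For all $q\in\mathscr D$,

$$\pi q>0\text{ on }\{q>0\},\qquad\int_{\{q>0\}}\frac{qh}{\pi q}\le1\quad(h\in\mathscr F). \tag{6.3}$$

For bounded $q$, the maximum $L_q(\pi q)$ is finite by (A2), and (6.3) follows by differentiating towards $h$, with monotone convergence. Continuity of $\pi$ and Fatou's lemma give the general case.

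Fix a positive $g\in\mathscr F$ and write $B=B_g$. Let $V$ consist of those $v\in N(g)$ with $-M(1+g)\le v\le M$ for some $M$. We claim that $B$ and $I-B$ map $V$ into itself. Bounds of this form and the zero integral are clearly preserved.

Let $v\in V$, $b_0=\langle y,v\rangle/\bar y$ and $|b-b_0|\le1$. For small $\eta>0$ consider

$$J_b(h)=\tfrac12\|h-g\|^2-\eta\int(v-b)\{h-\log(1+h)\}.$$

The integrand has second derivative at least $1/2$ in $h\ge0$. So $J_b$ has a unique minimizer $g_b$ in $\mathscr F$, which is continuous in $b$ and satisfies

$$g_b=\pi\big(g+\eta(v-b)\tau(g_b)\big).$$

In particular $\|g_b-g\|\le\eta\|v-b\|$. For small $\eta$, the function $b\mapsto\int(v-b)\tau(g_b)$ therefore has opposite signs at $b_0\pm1$. Fix a zero $b$ and put

$$f=g_b,\qquad r=g-f+\eta(v-b)\tau(f),\qquad q=f+r/2 .$$

Then $\int q=1$ and $\pi q=f$. Since $(1+g)\tau(f)\le f+g$, we have $q\ge(f+g)/4>0$ for small $\eta$. The projection inequality and (6.3) give $f>0$ and

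$$\int r(h-f)\le0,\qquad\int\frac rf(h-f)\le0\qquad(h\in\mathscr F). \tag{6.4}$$

Take $h=g$ and add. Since $1+1/f=1/\tau(f)$,

$$\int\frac{(g-f)^2}{\tau(f)}+\eta\langle v,g-f\rangle\le0 .$$

The second term is nonnegative because $v\in N(g)$. Hence $f=g$, $b=b_0$ and $r=\eta Bv$. As $Bv/g=v-Bv-b_0$, the two inequalities (6.4) prove the claim.

Thus $B^j(I-B)^kv\in N(g)$ for all $j,k\ge0$. Approximation by Bernstein polynomials gives $\psi(B)v\in N(g)$. If $p$ is bounded and positive, then $g=\pi p$ is positive and $p-g\in V$, so the lemma holds for $p$. A general $p$ is an $L_2$-limit of such densities $p_k$. Then $B_{\pi p_k}\to B_{\pi p}$ strongly, and the assertion passes to the limit. □

For Theorem 3.2 we need some properties of gaps. Let $\mathscr X$ have $m$ points. Gradients and interiors refer to the affine space $\{\int g=1\}$. Let $O_A$ be the set of positive densities with $\min_Ag>\max_{A^c}g$, and put $u_A=\log\gamma_A$. A *chamber* is the set of positive densities with a given strict ordering of their values. Its members share $m-1$ nontrivial level sets. Part (c) below is a weighted analog of the parametrization of real polynomials by their critical values [Davis (1957)].

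LEMMA 6.1. (a) *For $0<c<\infty$, the set $\{\gamma_A\ge c\}$ is closed and convex.*

(b) *On $O_A$ the function $u_A$ is smooth and strictly quasi-concave. The optimal level $s=s_A(g)$ lies strictly between $\max_{A^c}g$ and $\min_Ag$, and $e_A=g/(g-s)$ satisfies*

$$\int e_A=0,\qquad\nabla u_A=e_A/s,\qquad ge_A=g+se_A,\qquad B_ge_A=\tau(s)e_A .$$

(c) *If the chamber $W$ has level sets $A_1,\dots,A_{m-1}$, then $u=(u_{A_1},\dots,u_{A_{m-1}})$ is a diffeomorphism of $W$ onto $\mathbf R^{m-1}$.*

PROOF. (a) Let $Q$ consist of the $k\ge0$ with $k\ge1$ on $A$, $k\le1$ on $A^c$ and $\int\log|k-1|\ge\log c$. This set is nonempty, closed and convex, and does not contain $0$. Its recession cone consists of the nonnegative functions vanishing on $A^c$. The union of this cone and the positive multiples of $Q$ is a closed convex cone [Rockafellar (1970), Theorem 9.6]. Its intersection with $\mathscr D$ is $\{\gamma_A\ge c\}$.

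(b) As a function of $\theta=1/\lambda$, the integral $\int\log|\theta g-1|$ has negative second derivative and tends to $-\infty$ at both ends of the admissible interval. Its maximizer is therefore unique and smooth in $g$, and stationarity means $\int e_A=0$. The derivative of $u_A$ in a direction $d$ with $\int d=0$ is $\int d/(g-s)=\langle e_A,d\rangle/s$. The third identity is immediate. The fourth follows from $y\{e_A-1/(1+s)\}=\tau(s)e_A$, whose right side integrates to zero.

If $g\ne h$, any density strictly between them is a multiple of a function strictly between $g/s_A(g)$ and $h/s_A(h)$. Strict concavity of $\int\log|k-1|$, for a fixed sign pattern of $k-1$, gives strict quasi-concavity.

(c) The gradients are eigenvectors of $B_g$ with distinct eigenvalues, so $u$ is a local diffeomorphism. Label the points so that $g_1>\dots>g_m$ and $A_j=\{1,\dots,j\}$. If a sequence leaves every compact subset of $W$, pass to a subsequence on which all ratios $g_{j+1}/g_j$ converge. Let $j$ be the first index with limit $0$ or $1$.

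If the limit is $1$, then $g_1/s_{A_j}$ is bounded and $g_j/s_{A_j}\to1$, so $u_{A_j}\to-\infty$. If it is $0$, the level $\lambda=2g_{j+1}$ shows that $u_{A_j}\to\infty$. Thus $u$ is proper. It is then a covering of $\mathbf R^{m-1}$ by a connected set, hence a diffeomorphism. □

PROOF OF THEOREM 3.2. *Sufficiency.* Single densities are trivial. In a two-step model, on any space, both criteria are concave functions of $\int_Ag$ with unrestricted maximum at $\int_Ap$. Both are maximized at the nearest admissible value.

Consider (3.1). Here $\mathscr F_{\mathscr C}$ is a polytope given by inequalities $g(x)\le g(x')$. For large $M$, the density proportional to $\prod_jM^{\mathbf 1_{A_j}}$ belongs to it and satisfies the gap constraints strictly. So the normal cone of the intersection is the sum of the normal cones [Rockafellar (1970), Corollary 23.8.1]. For positive $p$ the MLE $g$ is positive, and hence

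$$p/g=\text{const}+w-\sum_jt_je_{A_j}.$$

The $t_j$ are nonnegative and vanish for inactive constraints. The function $w$ is a nonnegative combination of terms $\mathbf 1_{\{x\}}/\nu\{x\}-\mathbf 1_{\{x'\}}/\nu\{x'\}$ belonging to order constraints with $g(x)=g(x')$. Thus $gw$ is again such a combination. Multiply by $g$, apply Lemma 6.1(b), and integrate to identify the coefficient of $g$. The result is

$$p-g=gw-\sum_jt_js_{A_j}e_{A_j}\in N(g).$$

So $g=\pi p$. Now (6.3) holds for positive $p$, and extends to all $p$ as before. By $\log x\le x-1$, it implies that $\pi p$ maximizes $L_p$.

*Necessity.* Merge points at which all members of $\mathscr F$ agree. This preserves concordance, and the conclusion lifts back to the original space. We may assume that $m\ge3$ points remain and that $\mathscr F$ is not a single density. By convexity, the members lying in chambers are now dense in $\mathscr F$.

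*Step 1: in gap coordinates the model is a box.* Let the chamber $W$ meet $\mathscr F$, and put $P=u(\mathscr F\cap W)$. This set is closed and connected. Take a small open cube $U$ centered at a point of $P$. For $z\in U$ let $w=u(g)$ be a nearest point in $P$, and put $n=z-w$.

First-order optimality gives $\sum_jn_j\nabla u_{A_j}(g)\in N(g)$. Since $g$ is positive, a small multiple of this vector has the form $p-g$ with $p\in\mathscr D$ and $\pi p=g$. The eigenvalues are distinct, so Lemma 3.4 shows that each summand lies in $N(g)$. By Taylor's formula, for $w'\in P$ near $U$,

$$n_j(w_j'-w_j)\le M|n_j|\,|w'-w|^2 . \tag{6.5}$$

Let $w'$ be a nearest point of $z'\in U$, and put $n'=z'-w'$. Sum (6.5) over $j$ and add the same inequality with the roles exchanged. If $U$ is small, this gives $(n-n')\cdot(w'-w)\le|w'-w|^2/2$, hence $|w'-w|\le2|z'-z|$. So $w$ is a Lipschitz function of $z$.

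Where $n_j\ne0$, (6.5) in both directions gives $|w_j'-w_j|\le4M|z'-z|^2$ for nearby points. Hence $w_j$ is locally constant there. On a segment with fixed $z_j$, the continuous function $n_j$ is thus locally constant where it is nonzero, and therefore constant. So $n_j$ depends on $z_j$ alone. It has slope one wherever it is nonzero, so its zero set is an interval. Consequently $P\cap U=\{n=0\}$ is a product of intervals.

A closed, connected, locally convex subset of Euclidean space is convex, by the Tietze–Nakajima theorem [see Valentine (1964)]. So $P$ is convex, and all its normal cones are generated by signed coordinate vectors. It is therefore a product of closed intervals.

*Step 2: the box has no upper faces.* Suppose one interval has a finite upper endpoint. By strict quasi-concavity, the corresponding $u_{A_j}$ attains its maximum over $\mathscr F\cap W$ only once. All other intervals are then single points. Since $m-1\ge2$, the same argument applies to one of them. So $P$ is a point, and by convexity so is $\mathscr F$, which was excluded. Hence

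$$\mathscr F\cap W=\{g\in W:\ u_A(g)\ge b_A^W\text{ for all nontrivial level sets }A\text{ of }W\}$$

with $b_A^W\in[-\infty,\infty)$. In particular, $\mathscr F$ has interior points.

*Step 3: the bounds do not depend on the chamber.* Let $W,W'$ differ by the exchange of two neighboring values. Let $S$ be their common wall, consisting of the positive densities with just this tie, and suppose that $S$ meets the interior of $\mathscr F$. Each chamber has one level set not shared with the other. Its bound is $-\infty$, because its gap tends to zero at $S$.

For the shared sets $A$, the functions $u_A$ are continuous across $S$. Together they map $S$ onto $\mathbf R^{m-2}$, by Lemma 6.1(c) with the tied points merged. Every point of $\mathscr F\cap S$ is a limit of points of $\mathscr F\cap W$, and so satisfies the bounds $b_A^W$. Every point of $S$ satisfying them strictly is such a limit, and so lies in $\mathscr F$. Therefore

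$$b_A^W=\inf_{\mathscr F\cap S}u_A=b_A^{W'}.$$

A generic segment between interior points of $\mathscr F$ changes chambers only through such walls. Thus the pairs $(A,b_A^W)$ with finite bound are the same for all chambers meeting $\mathscr F$, and these sets $A$ form a chain.

*Step 4: conclusion.* Write $x\preceq x'$ if $g(x)\le g(x')$ for all $g\in\mathscr F$. The lattice $\mathscr C$ of upper sets of this order contains the chain just found. Let $\mathscr G$ be the gap model with this lattice and these bounds. Then $\mathscr F\subset\mathscr G$ by Lemma 6.1(a), and the two sets agree in every chamber meeting $\mathscr F$.

If $\mathscr F\ne\mathscr G$, a nonempty relatively open part of the boundary of $\mathscr F$ lies in the interior of $\mathscr G$. This part meets no chamber. By Baire's theorem, a relatively open piece of it lies in a single hyperplane $\{g(x)=g(x')\}$, which then supports $\mathscr F$. So $x$ and $x'$ are comparable, and the hyperplane misses the interior of $\mathscr G$. This is a contradiction. □

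PROOF OF THEOREM 3.3. Sufficiency has been shown above. Let $\mathscr F$ be concordant and not two-step. Call a density *rich* if it is not almost everywhere equal to a function with at most two values. Richness means that $1,y,y^2$ are linearly independent, so it is an open condition. If the joint law of $g$ and $h$ has at least three support points, all but finitely many of their convex combinations are rich. In particular, $\mathscr F$ has a rich member.

*Step 1: a positive measure.* For $p\in\mathscr D$ write $g=\pi p$, $v=p-g$ and $B=B_g$. Direct calculation gives $(I-B)(g-1)=y/\bar y-1$. For $\psi\ge0$, Lemma 3.4 and $1\in\mathscr F$ imply

$$\langle\psi(B)v,y\rangle/\bar y=\langle(I-B)\psi(B)v,g-1\rangle\ge0. \tag{6.6}$$

The left side therefore equals $\int\psi\,d\mu_p$ for a finite positive measure $\mu_p$ on $[0,1]$.

Denote divided differences by $\kappa[a,b]=(\kappa(a)-\kappa(b))/(a-b)$, with the derivative on the diagonal. For $\kappa\in C^1[0,1]$ put $\kappa^g(\xi)=\int y\,\kappa[y,\xi]\,d\nu$. Then

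$$\kappa(y)-\kappa(0)=\kappa^g(B)y/\bar y. \tag{6.7}$$

For monomials this follows by induction from $y^{k+1}=By^k+(y/\bar y)\int y^{k+1}$. The general case follows by approximation in $C^1$. Hence

$$\langle\psi(B)v,\kappa(y)\rangle=\int\psi\,\kappa^g\,d\mu_p. \tag{6.8}$$

In particular, $\mu_p=0$ implies $\mathbf E(p\mid g)=g$.

*Step 2: if $p$ is positive and $g$ is rich, then $\mu_p=0$.* By (6.3), $0<y<1$. So $1$ is not an eigenvalue of $B$, and its kernel consists of the constants. Thus $\mu_p$ has no mass at $0$ or $1$. Suppose its support contains $\xi_0=\tau(s)\in(0,1)$. We construct a curve in $\mathscr F$ which contradicts Lemma 3.4.

The map $\kappa\mapsto\kappa^g$ lowers the degree of a polynomial by exactly one. So there is a cubic $\alpha$ with

$$\alpha^g(\xi)=-(\xi-\xi_0)^2,\qquad\int\alpha(y)=0 .$$

Evaluation at $\xi=0$ gives $\alpha(0)=\xi_0^2>0$. The function $\beta(\xi)=\xi/\bar y-1$ satisfies $\beta^g=1$ and $\int\beta(y)=0$. With $\varepsilon>0$ to be chosen, put

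$$\rho_t=t\alpha+\varepsilon t^2\beta,\qquad\phi_t(x)=x+\rho_t(\tau(x))\quad(x\ge-\tfrac12),\qquad q_t=\phi_t(g).$$

For small $t\ge0$, the map $\phi_t$ is increasing and $\phi_t(-\frac12)<0\le\phi_t(0)$. Thus $q_t\in\mathscr D$. With dots denoting $t$-derivatives, we have $\dot q_t=\kappa_t(\tau(q_t))$, where $\kappa_t\circ\tau\circ\phi_t=\dot\phi_t$. In the coordinate $\xi=\tau(x)\in[-1,1]$, the map $\phi_t$ becomes

$$\xi\mapsto\frac{\xi+(1-\xi)\rho_t(\xi)}{1+(1-\xi)\rho_t(\xi)} .$$

This is a smooth perturbation of the identity fixing $1$, so the $\kappa_t$ are bounded in $C^2[0,1]$.

The value of $\kappa_t^{q_t}$ at $\tau(\phi_t(x))$ is a positive multiple of

$$\Lambda(t,\xi)=(1+x)\int\phi_t(g)\frac{\dot\phi_t[g,x]}{\phi_t[g,x]}=\int\frac{\{y+(1-y)\rho_t(y)\}\,\dot\rho_t[y,\xi]}{1+(1-y)(1-\xi)\rho_t[y,\xi]} .$$

The last expression is smooth for small $t$ and $\xi\in[-1,1]$, and $\Lambda(0,\xi)=-(\xi-\xi_0)^2$.

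Put $a=\alpha\circ\tau$ and $Z=a[g,s]$, so that $a(g)=a(s)+(g-s)Z$. From $\Lambda(0,\xi_0)=0$ we get $\int gZ=0$. Then $\int a(g)=0$ gives $a(s)=s\int Z$. Consequently

$$\partial_t\Lambda(0,\xi_0)=2\varepsilon+(1+s)\int\{a(g)Z-gZ^2\}=2\varepsilon-s(1+s)\operatorname{Var}_\nu Z .$$

If $Z$ were constant, it would vanish, and $\alpha(y)$ would be constant. By (6.7), $(B-\xi_0)^2(y-\bar y)=0$, whence $By=\xi_0(y-\bar y)$. This is a quadratic equation for the values of $y$, contrary to richness. We may thus choose $\varepsilon$ with $\partial_t\Lambda(0,\xi_0)<0$. By compactness, $\Lambda(t,\cdot)\le0$, and hence $\kappa_t^{q_t}\le0$ on $[0,1]$, for all small $t\ge0$.

A standard invariance argument of Nagumo's type now applies. Let $g_t=\pi q_t$ and $v_t=q_t-g_t$. The $C^2$ bound gives $\kappa_t^{g_t}\le\kappa_t^{q_t}+M\|v_t\|\le M\|v_t\|$. By (6.6), $\mu_{q_t}$ has total mass at most $M\|v_t\|$. So (6.8) yields

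$$\frac d{dt}\frac{\|v_t\|^2}2=\langle v_t,\kappa_t(\tau(q_t))\rangle\le\int\kappa_t^{g_t}\,d\mu_{q_t}+M\|v_t\|^2\le M\|v_t\|^2 .$$

Since $v_0=0$, Gronwall's inequality shows that $q_t\in\mathscr F$ for small $t>0$. Lemma 3.4 and (6.8) then give, for all continuous $\psi\ge0$,

$$0\ge\langle\psi(B)v,q_t-g\rangle=\int\psi(\xi)\{\varepsilon t^2-t(\xi-\xi_0)^2\}\,d\mu_p(\xi).$$

Taking for $\psi$ the positive part of the expression in braces contradicts the choice of $\xi_0$.

*Step 3: $\mu_p=0$ for all positive $p$.* Let $h\in\mathscr F$ be rich and bounded away from zero. Consider $p_t=1+t(h-1)$ on the interval of those $t\ge1$ for which it is bounded away from zero. If $\pi p_t$ is rich, Step 2 shows that $v=p_t-\pi p_t$ is orthogonal to $1$ and to $\pi p_t$. Then

$$\|v\|^2=t\langle v,h-\pi p_t\rangle\le0 .$$

The set of $t$ with $p_t\in\mathscr F$ is therefore open as well as closed, and so is the whole interval.

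Now let $p$ be positive and $g=\pi p$ not rich. Then $g$ is bounded away from zero. Mixing it with a rich member shows that it is a limit of rich members with a common positive lower bound. Hence $1+t(g-1)\in\mathscr F$ for some $t>1$. As also $1\in\mathscr F$, the cone $N(g)$ is orthogonal to $g-1$. By (6.6), $\mu_p=0$.

*Step 4: the lattice.* Let $K$ be the closed convex cone generated by $\mathscr F$ and all constants, with projection $\pi_K$. By Step 3 and continuity, $p-\pi p$ is orthogonal to $1$ and $\pi p$ for all $p\in\mathscr D$. Thus $\pi_K=\pi$ on $\mathscr D$, and $\mathscr F=K\cap\mathscr D$. Since $\pi_K$ commutes with increasing affine maps, Step 3 gives $\mathbf E(q\mid\pi_Kq)=\pi_Kq$ for all bounded $q$.

We finish with a truncation device familiar from invariance criteria for convex sets [cf. Ouhabaz (1996)]. Let $k\in K$ and $a<b$. The function $q=(k\vee a)\wedge b$ is the unique $[a,b]$-valued function nearest to $k$. But $\pi_Kq$ is also $[a,b]$-valued, and is no farther from $k$. Hence $q\in K$. Letting $a\uparrow b$ in $(q-a)/(b-a)$ gives $\mathbf 1_{\{k\ge b\}}\in K$.

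Put $\mathscr C=\{C:\mathbf 1_C\in K\}$. The sets $C\cup D$ and $C\cap D$ are level sets of $\mathbf 1_C+\mathbf 1_D$, and $K$ is closed, so $\mathscr C$ is a σ-lattice. We have shown that $\mathscr F\subset\mathscr F_{\mathscr C}$. The representation $g=\int_0^\infty\mathbf 1_{\Gamma_g(\lambda)}\,d\lambda$ gives $\mathscr F_{\mathscr C}\subset K\cap\mathscr D=\mathscr F$. □

## REFERENCES

ALEXANDR, Y. and HEATON, A. (2021). Logarithmic Voronoi cells. *Algebr. Stat.* **12** 75–95.

BALDWIN, E. and KLEMPERER, P. (2019). Understanding preferences: "demand types", and the existence of equilibrium with indivisibilities. *Econometrica* **87** 867–932.

BARLOW, R. E., BARTHOLOMEW, D. J., BREMNER, J. M. and BRUNK, H. D. (1972). *Statistical Inference Under Order Restrictions.* Wiley, London.

BRUNK, H. D. (1965). Conditional expectation given a σ-lattice and applications. *Ann. Math. Statist.* **36** 1339–1350.

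DAVIS, C. (1957). Extrema of a polynomial. *Amer. Math. Monthly* **64** 679–680.

DYKSTRA, R. L. (1970). A characterization of a conditional expectation with respect to a σ-lattice. *Ann. Math. Statist.* **41** 698–701.

EHM, W., GNEITING, T., JORDAN, A. and KRÜGER, F. (2016). Of quantiles and expectiles: consistent scoring functions, Choquet representations and forecast rankings. *J. Roy. Statist. Soc. Ser. B* **78** 505–562.

GALE, D. (1968). Optimal assignments in an ordered set: an application of matroid theory. *J. Combin. Theory* **4** 176–180.

GROENEBOOM, P., JONGBLOED, G. and WELLNER, J. A. (2001). Estimation of a convex function: characterizations and asymptotic theory. *Ann. Statist.* **29** 1653–1698.

JORDAN, A. I., MÜHLEMANN, A. and ZIEGEL, J. F. (2020). Optimal solutions to the isotonic regression problem. arXiv:1904.04761.

KRUSKAL, W. (1968). When are Gauss–Markov and least squares estimators identical? A coordinate-free approach. *Ann. Math. Statist.* **39** 70–75.

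MILGROM, P. and SHANNON, C. (1994). Monotone comparative statics. *Econometrica* **62** 157–180.

MÜLLER, D. W. and SAWITZKI, G. (1991). Excess mass estimates and tests for multimodality. *J. Amer. Statist. Assoc.* **86** 738–746.

OUHABAZ, E. M. (1996). Invariance of closed convex sets and domination criteria for semigroups. *Potential Anal.* **5** 611–625.

POLONIK, W. (1995). Density estimation under qualitative assumptions in higher dimensions. *J. Multivariate Anal.* **55** 61–81.

POLONIK, W. (1998). The silhouette, concentration functions and ML-density estimation under order restrictions. *Ann. Statist.* **26** 1857–1877.

ROBERTSON, T. (1967). On estimating a density which is measurable with respect to a σ-lattice. *Ann. Math. Statist.* **38** 482–493.

ROCKAFELLAR, R. T. (1970). *Convex Analysis.* Princeton Univ. Press.

SCHOOT UITERKAMP, M. H. H. (2025). A characterization of simultaneous optimization, majorization, and (bi-)submodular polyhedra. *Math. Oper. Res.* **50**.

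VALENTINE, F. A. (1964). *Convex Sets.* McGraw-Hill, New York.
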